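# Nonmonotonicity and the accuracy of proximal points in a Hestenes-Stiefel algorithm for nonsmooth strongly convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how accurately the proximal subproblems must be solved in the nonmonotone Hestenes-Stiefel algorithm of Abouyee Mehrizi and Ghanbari. The objective is $\sigma$-strongly convex, the Moreau-Yosida parameter is $\lambda$, and $\kappa=1+1/(\lambda\sigma)$. At each trial point we allow an error of $\tau/\lambda$ times the squared length of the trial step. Suppose that the line search has memory $M\ge1$ and gives weight $\eta\in(0,1)$ to the largest stored value. We prove that every infinite run converges R-linearly if $\tau$ is eventually below a constant multiple of $\eta^{1/M}\kappa^{-2-1/M}$. For each $M$ and all large $\kappa$, this threshold is sharp up to a factor that depends only on the backtracking ratio. Both ends of the range of $\eta$ fail in the worst case. For $\eta=0$, no rule that fixes each positive tolerance before its subproblem is solved ensures convergence to the minimizer on all strongly convex functions. The same holds for $\eta=1$ when $M\ge2$ and the first trial step exceeds $\lambda$.

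**Keywords:** Nonsmooth convex optimization, Conjugate gradient method, Nonmonotone line search, Inexact proximal point, Lower bound

**2020 MSC:** Primary 90C25; Secondary 65K05

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be strongly convex and possibly nondifferentiable. We are concerned with the problem

$$\min_{x\in\mathbb R^n}f(x).\tag{1.1}$$

The Moreau-Yosida regularization turns (1.1) into a smooth problem. Each evaluation then requires a proximal point, which can usually be found only up to a tolerance. Conditions on such tolerances go back to Rockafellar [13] for the proximal point method and to Fukushima and Qi [6] for Newton-type methods.

Conjugate gradient (CG) methods were applied to the regularized problem by Li [10] and by Yuan et al. [16]. The latter modify the denominator of the CG parameter so that the direction is bounded by a multiple of the approximate gradient. Recently, Jauny and Kumar [9] obtained such a bound by truncation and proved R-linear convergence for strongly convex $f$. With exact gradients, descent versions of the Hestenes-Stiefel (HS) method were studied by Zhang [17] and by Cheng and Zhang [4].

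Abouyee Mehrizi and Ghanbari [1] use the HS parameter with approximate gradients and no safeguard. Their line search is that of Amini et al. [2], whose reference value is a convex combination of the current value and the maximum used by Grippo et al. [7]. Their convergence proof needs strong monotonicity of the *approximate* gradients, together with

$$\varepsilon_k=o(\alpha_k^2\|d_k\|^2),\tag{1.2}$$

where $\varepsilon_k$ is the tolerance at $x_k$ and $\alpha_kd_k$ is the step that leaves $x_k$. That step is unknown when $\varepsilon_k$ is chosen. A similar difficulty is noted in [9, Remark 2].

In this paper, we ask what can be proved when each tolerance is chosen from information that is already available. The answer depends on the memory $M$ and the weight $\eta$ of the line search.

* For $0<\eta<1$ and $M\ge1$, it suffices to bound the error at a trial point by $\tau/\lambda$ times the squared length of the step that *reaches* it (Theorem 4.6). For fixed $M$ and large condition number $\kappa$, the largest eventual value of $\tau$ that ensures convergence has order $\eta^{1/M}\kappa^{-2-1/M}$ (Corollary 5.2).
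* For the monotone search, $\eta=0$, every rule for choosing positive tolerances fails on some strongly convex function of two variables (Theorem 5.3).
* For the maximum rule, $\eta=1$, with $M\ge2$ and a first trial step larger than $\lambda$, every such rule admits a run with a nonoptimal accumulation point (Theorem 5.5).

The closest earlier idea is due to Xie et al. [15]; see also Shi et al. [14]. They observe that errors corrupt gradient differences over short steps, and they repair the BFGS method by lengthening the differencing interval. Berahas et al. [3] relax the Armijo test by a known noise level. In our analysis, the stored values of the line search supply the lengthening, with no additional evaluation and no estimate of the noise.

Section 2 collects the properties of approximate proximal points. Section 3 states the algorithm. We prove convergence in Section 4 and the lower bounds in Section 5. Section 6 concludes the paper.

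## 2 Requirements for working with approximate proximal points

For $\lambda>0$, the Moreau-Yosida regularization of $f$ is

$$F(x)=\min_{z\in\mathbb R^n}\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\}.$$

The iterates of the algorithm below do not change if we set $\lambda$ to 1, multiply $f$ and the tolerances by the old $\lambda$, and divide the step sizes by it. **From now on, $\lambda=1$.** We write $g=\nabla F$, and we write $F[f]$ when the underlying function must be named.

**Proposition 2.1** ([8]; [9, Lemma 3.5]). *Let $f$ be $\sigma$-strongly convex, with minimizer $x^*$ and minimum $f^*$. Put $\kappa=1+1/\sigma$ and $\mu=1/\kappa$. Then $F$ is $\mu$-strongly convex, $g$ is 1-Lipschitz, and $v=g(x)$ if and only if $v\in\partial f(x-v)$. Moreover,*

$$\frac\mu2\|x-x^*\|^2\le F(x)-f^*\le\frac\kappa2\|g(x)\|^2.\tag{2.1}$$

An approximate proximal point $p$ at $x$ gives the approximate gradient $v=x-p$. We call $v$ an *answer* at $x$. Its *value* and its *error* are

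$$\Phi(x,v)=f(x-v)+\tfrac12\|v\|^2,\qquad E(x,v)=\Phi(x,v)-F(x)\ge0.$$

The answer is *admissible* for a tolerance $\varepsilon$ if $E(x,v)\le\varepsilon$. In that case $v$ and $\Phi(x,v)$ are the quantities $g^\alpha(x,\varepsilon)$ and $F^\alpha(x,\varepsilon)$ of [1].

**Proposition 2.2.** *Under the assumptions of Proposition 2.1, for all $x,v,w$,*

$$\|v-g(x)\|^2\le2E(x,v),\tag{2.2}$$

$$F(x+w)\le\Phi(x,v)+v^\top w+\tfrac12\|w\|^2,\tag{2.3}$$

$$\Phi(x,v)-f^*\le\kappa\|v\|^2+3\kappa E(x,v).\tag{2.4}$$

**Proof.** Inequality (2.2), which is in [6], holds because $\Phi(x,\cdot)$ is 1-strongly convex with minimizer $g(x)$. The right side of (2.3) equals $\Phi(x+w,v+w)$. Finally, (2.2) gives $\|g(x)\|^2\le2\|v\|^2+4E(x,v)$, so (2.4) follows from (2.1). □

## 3 The nonmonotone HS algorithm with a tolerance rule

Let $v_k$ be the answer at $x_k$, and let $F_k=\Phi(x_k,v_k)$. The directions of [1] can be written as $d_0=-v_0$ and $d_{k+1}=D(v_k,d_k,v_{k+1})$, where

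$$D(v,d,v')=-v'+\frac{v'^\top(v'-v)}{d^\top(v'-v)}\Big(d-\frac{v'^\top d}{\|v'\|^2}v'\Big).\tag{3.1}$$

If $d^\top(v'-v)=0$, we put $D=-v'$. None of our examples uses this convention. In all cases,

$$v_k^\top d_k=-\|v_k\|^2,\qquad\|d_k\|\ge\|v_k\|.\tag{3.2}$$

The reference value of the line search is

$$R_k=\eta_kW_k+(1-\eta_k)F_k,\qquad W_k=\max_{0\le j\le\min\{k,M\}}F_{k-j},\tag{3.3}$$

where $0\le\eta_{\min}\le\eta_k\le\eta_{\max}\le1$. Thus we use the full memory allowed in [1]. We also set the stopping threshold to zero.

**Algorithm 1**

* **Step 0.** Choose $x_0$, $0<\rho<1$, $0<\delta<\frac12$, $s>0$ and an integer $M\ge0$. Obtain an answer $v_0$ at $x_0$. Set $d_0=-v_0$ and $k=0$.
* **Step 1.** Stop if $v_k=0$.
* **Step 2.** For $\alpha=s,s\rho,s\rho^2,\dots$, choose a positive tolerance and obtain an admissible answer $v$ at $x_k+\alpha d_k$, until
$$\Phi(x_k+\alpha d_k,v)\le R_k-\delta\alpha\|v_k\|^2.\tag{3.4}$$
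* **Step 3.** Set $\alpha_k=\alpha$, $x_{k+1}=x_k+\alpha_kd_k$, $v_{k+1}=v$ and $d_{k+1}=D(v_k,d_k,v_{k+1})$.
* **Step 4.** Increase $k$ by one and return to Step 1.

Since $F_k\le R_k\le W_k$ and $F_{k+1}\le R_k$, the sequence $W_k$ is nonincreasing. We use the notation

$$w_k=\alpha_kd_k,\quad r_k=\|w_k\|,\quad y_k=v_{k+1}-v_k,\quad e_k=v_k-g(x_k),\quad E_k=E(x_k,v_k).$$

A *tolerance rule* gives each tolerance, including the one in Step 0, as an arbitrary positive function of the parameters, the point to be evaluated, and all earlier points, answers and values. No continuity is required. Our convergence results concern rules which ensure that, for some numbers $\tau_k>0$, every answer in the $k$th line search satisfies

$$E(x_k+\alpha d_k,v)\le\tau_k\,\alpha^2\|d_k\|^2.\tag{3.5}$$

In [1], this line search uses a single tolerance $\varepsilon_{k+1}<\varepsilon_k$. Hence (1.2) implies (3.5) with $\tau_k\to0$.

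### 3.1 Sensitivity of the HS direction

Our lower bounds rest on the fact that an arbitrarily small change in the answer can produce almost any direction. We write $u=(1,0)$, and "independent" means linearly independent.

**Lemma 3.1.** *Let $n=2$, $v\ne0$ and $v^\top d=-\|v\|^2$. The following statements hold with vectors $v'$ for which both denominators in (3.1) are nonzero.*

*(i) If $v=u$, $d=-u$ and $v'=u+\zeta(-1,1)$ with $0<\zeta<\frac12$, then $v'$ and $D(v,d,v')$ are independent, and $D(v,d,v')\to-u$ as $\zeta\to0$.*

*(ii) If $v,d$ are independent and $v^\top d^*=-\|v\|^2$, then $D(v,d,v')\to d^*$ along some sequence $v'\to v$.*

*(iii) If $\bar v,d$ are independent and $d^\top(\bar v-v)=0$, then $\|D(v,d,v')\|\to\infty$ along some sequence $v'\to\bar v$.*

**Proof.** (i) The HS coefficient in (3.1) equals $2\zeta-1\neq0$. The component of $d$ orthogonal to $v'$ is nonzero and tends to zero.

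(ii) The vector $d+v$ spans $v^\perp$, so $d^*=-v+\beta(d+v)$ for some $\beta$. Choose $a$ with $d^\top a=1$ and $v^\top a=\beta$. For $v'=v+ha$ and $h\downarrow0$, the coefficient in (3.1) tends to $\beta$ and the bracket tends to $d+v$.

(iii) If $\bar v=v$, apply (ii) to arbitrarily long vectors $d^*$. Otherwise $\bar v-v$ spans $d^\perp$, so independence gives $\bar v^\top(\bar v-v)\ne0$. For $v'=\bar v+hd$ and $h\downarrow0$, the coefficient tends to infinity in absolute value, while the bracket has a nonzero limit. □

## 4 Global convergence

We consider infinite runs. If a run stops at $x_k$, then (2.4) gives $F_k-f^*\le3\kappa E_k$.

**Assumption A**

(i) $f$ is $\sigma$-strongly convex.

(ii) $M\ge1$ and $\eta_{\min}>0$.

(iii) Condition (3.5) holds for every $k$, and for all large $k$,

$$\tau_k\le\tau^-:=\frac1{128\kappa^2}\Big(\frac{\rho^2\eta_{\min}}{\kappa}\Big)^{1/M}.\tag{4.1}$$

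**Remark 4.1.** Every sequence $\tau_k\to0$ satisfies (4.1) eventually, so $\kappa$ need not be known.

**Lemma 4.2.** *Under (3.5), Step 2 terminates. If also $\tau_k\le\frac12$ and $\alpha_k<s$, then*

$$\alpha_k>\rho(1-\delta)\frac{\|v_k\|^2}{\|d_k\|^2}\qquad\text{and}\qquad r_k^2>\rho^2(R_k-F_k).\tag{4.2}$$

**Proof.** By (2.3), (3.2) and (3.5), a trial value is at most $F_k-\alpha\|v_k\|^2+(\frac12+\tau_k)\alpha^2\|d_k\|^2$. So $\alpha$ is accepted whenever

$$(\tfrac12+\tau_k)\alpha^2\|d_k\|^2\le R_k-F_k+(1-\delta)\alpha\|v_k\|^2.\tag{4.3}$$

This holds for all small $\alpha$. If $\alpha_k<s$, it fails for $\alpha=\alpha_k/\rho$. Both terms $R_k-F_k$ and $(1-\delta)\alpha\|v_k\|^2$ are nonnegative, so (4.2) follows. □

**Remark 4.3.** Condition (3.5) can be met with one decreasing and summable tolerance per iteration, as required in [1]. For $\tau_k\le\frac12$, put

$$\bar\alpha_k=\min\{s,1-\delta\}\frac{\|v_k\|^2}{\|d_k\|^2},\qquad\varepsilon_{k+1}=\min\Big\{\frac{\varepsilon_k}2,\ \tau_k\rho^2\bar\alpha_k^2\|d_k\|^2\Big\}.$$

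Then (3.5) holds for every trial step $\alpha>\rho\bar\alpha_k$. By (4.3), the search ends no later than at the trial step in $(\rho\bar\alpha_k,\bar\alpha_k]$.

The next lemma is the main part of the proof. It shows that a step which spoils the next direction must lower the computed value.

**Lemma 4.4.** *Let $f$ be $\sigma$-strongly convex, and let (3.5) hold at iteration $k$ with $\tau_k\le\mu^2/128$. Then at least one of the following statements is true:*

*(a) $\|d_{k+1}\|\le14\kappa\|v_{k+1}\|$;*

*(b) $F_k-F_{k+1}\ge\mu r_k^2/8$ and $r_k\le2\kappa\|e_k\|$.*

**Proof.** By (3.5) and (2.2), we have $E_{k+1}\le\mu r_k^2/128$ and $\|e_{k+1}\|\le\mu r_k/8$. Put

$$T=\tfrac14\|e_k\|^2+\tfrac\mu8r_k^2>0.$$

Suppose first that $w_k^\top y_k\ge T$. Since $\|y_k\|\le\frac98r_k+\|e_k\|$, we get

$$r_k\|y_k\|\le\tfrac{13}8r_k^2+\tfrac12\|e_k\|^2\le13\kappa\,w_k^\top y_k.$$

The bracket in (3.1) has norm at most $\|d_k\|$. Hence

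$$\|d_{k+1}\|\le\Big(1+\frac{r_k\|y_k\|}{w_k^\top y_k}\Big)\|v_{k+1}\|\le14\kappa\|v_{k+1}\|.$$

Suppose now that $w_k^\top y_k<T$. By (2.2) and the strong convexity of $F$,

$$F_k\ge F(x_k)+\tfrac12\|e_k\|^2\ge F_{k+1}-E_{k+1}-g(x_{k+1})^\top w_k+\tfrac\mu2r_k^2+\tfrac12\|e_k\|^2.$$

Here $g(x_{k+1})=v_k+y_k-e_{k+1}$ and $v_k^\top w_k\le0$. Therefore

$$F_k-F_{k+1}+w_k^\top y_k\ge\tfrac12\|e_k\|^2+\big(\tfrac12-\tfrac18-\tfrac1{128}\big)\mu r_k^2\ge2T,$$

and so $F_k-F_{k+1}>T\ge\mu r_k^2/8$. If we had $\|e_k\|\le\mu r_k/2$, then

$$w_k^\top y_k\ge\mu r_k^2-(\|e_k\|+\|e_{k+1}\|)r_k\ge\tfrac38\mu r_k^2\ge T,$$

which is a contradiction. Thus (b) holds. □

**Lemma 4.5.** *Let Assumption A hold, and put $P=\min\{s,\rho(1-\delta)/(14\kappa)^2\}$. For all large $k$,*

$$\max\{\alpha_{k+1},\dots,\alpha_{k+M+1}\}\ge P.$$

**Proof.** If alternative (a) holds at some $j\in\{k,\dots,k+M\}$, then $\alpha_{j+1}\ge P$ by Lemma 4.2. Otherwise (b) holds at all these indices. Then $F_k>F_{k+1}>\dots>F_{k+M}$, and $F_k$ is still stored at iteration $k+M$. Hence

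$$R_{k+M}-F_{k+M}\ge\eta_{\min}(F_k-F_{k+1})\ge\frac{\eta_{\min}}{8\kappa}r_k^2.$$

On the other hand, (b), (2.2) and (3.5) give $r_j^2\le4\kappa^2\|e_j\|^2\le8\kappa^2\tau^-r_{j-1}^2$ for $k<j\le k+M$. By (4.1),

$$r_{k+M}^2\le(8\kappa^2\tau^-)^Mr_k^2=\frac{\rho^2\eta_{\min}}{16^M\kappa}r_k^2\le\rho^2(R_{k+M}-F_{k+M}).$$

Lemma 4.2 now forces $\alpha_{k+M}=s\ge P$. □

**Theorem 4.6 (Global convergence).** *Let Assumption A hold and let $\eta_{\max}<1$. Then every infinite run of Algorithm 1 converges R-linearly to $x^*$.*

**Proof.** We follow the usual block argument for nonmonotone searches [2, 5]. Put $\Delta_k=W_k-f^*$, and let $j$ be a large index with $\alpha_j\ge P$.

Both $F(x_j)$ and $F(x_{j-1})$ are at most $W_j$, so (2.1) gives $r_{j-1}^2\le8\kappa\Delta_j$. Thus $3\kappa E_j\le24\kappa^2\tau^-\Delta_j\le\Delta_j/2$. By (2.4),

$$\tfrac12\Delta_j\le W_j-F_j+\kappa\|v_j\|^2.$$

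With $c_1=\frac12\min\{1-\eta_{\max},\delta P/\kappa\}$, the test (3.4) yields

$$W_j-F_{j+1}\ge(1-\eta_{\max})(W_j-F_j)+\delta P\|v_j\|^2\ge c_1\Delta_j.$$

For $i>j$, we have $F_{i+1}\le\eta_iW_j+(1-\eta_i)F_i$, and hence $W_j-F_{i+1}\ge(1-\eta_{\max})(W_j-F_i)$. It follows that

$$\Delta_{j+M+1}\le(1-c_2)\Delta_j,\qquad c_2=c_1(1-\eta_{\max})^M>0.$$

Since $\Delta_k$ is nonincreasing, Lemma 4.5 gives $\Delta_{k+2M+2}\le(1-c_2)\Delta_k$ for all large $k$. Finally, $\|x_k-x^*\|^2\le2\kappa\Delta_k$. □

## 5 Limits of global convergence

In this section, $n=2$ except in Corollary 5.2 and Proposition 5.4. The parameters $s,\rho,\delta$ are arbitrary unless restricted, and

$$b=1/\rho-1.$$

As in Powell's examples [12], we prescribe a run and fit the function to it. We shall use the following observation. Since $F$ is convex and $F(x_k)\le R_k$, the inequality

$$F(x_k+\alpha_kd_k/\rho)>R_k\tag{5.1}$$

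implies that all trial steps larger than $\alpha_k$ are rejected, whatever answers are given.

### 5.1 Sharpness of the threshold

**Theorem 5.1.** *Let $M\ge1$ and $\eta_{\max}>0$. There is $\kappa_0=\kappa_0(\rho,M)$ such that, if $\kappa=1+1/\sigma\ge\kappa_0$, then some nondifferentiable $\sigma$-strongly convex function has an infinite run that converges to a nonoptimal point and satisfies (3.5), for all $k\ge2$, with*

$$\tau_k=\tau^+:=\frac{16}{\kappa^2}\Big(\frac{64\,\eta_{\max}}{b^2\kappa}\Big)^{1/M}.$$

**Proof.** Define $q>0$ by $q^{2M}=64\eta_{\max}/(b^2\kappa)$. For $\kappa\ge\kappa_0(\rho,M)$, we have

$$q\le(1-\rho)/2,\qquad\sigma\le2/\kappa\le b^2/32.$$

Choose an integer $i\geq1$ with $\rho^i\le q^2$. Put $\alpha_0=s$ and $\alpha_k=s\rho^{i(k-1)}$ for $k\ge1$. Let

$$h_k=\sum_{j\ge k}\alpha_j,\qquad a_k=Aq^{\max\{k-2,0\}}.$$

Since $h_k=O(q^{2k})$, we can fix $A$ so large that, for all $k$,

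$$h_k<a_k,\qquad h_k+\tfrac\sigma2h_k^2\le\tfrac\sigma2a_k^2,\qquad h_k<\rho b^2a_k^2/16.\tag{5.2}$$

The function is

$$f(z)=z^{(1)}+bA\max\{z^{(2)},0\}+\tfrac\sigma2\|z\|^2.$$

As $u\in\partial f(0)$, we have $g(u)=u$. So the point $u$ is not optimal.

*A model sequence.* We first ignore the recursion (3.1) and consider

$$x_k=(1+h_k,-a_k),\quad v_k=u,\quad d_k=(-1,t_k),\quad t_k=(a_k-a_{k+1})/\alpha_k.$$

Then $x_{k+1}=x_k+\alpha_kd_k$ and $x_k\to u$. Also, $t_0=t_1=0$ and $t_k>0$ for $k\ge2$. We claim that

$$F_{k+1}<F_k-\delta\alpha_k\|v_k\|^2\qquad(k\ge0),\tag{5.3}$$

$$E_{k+1}<\tau^+r_k^2\qquad(k\ge2),\tag{5.4}$$

$$F(x_k+\alpha_kd_k/\rho)>\eta_{\max}W_k+(1-\eta_{\max})F_k\qquad(k\ge2).\tag{5.5}$$

We have $F_k=\frac12+h_k+\frac\sigma2(h_k^2+a_k^2)$. Hence $F_k-F_{k+1}\ge\alpha_k$, which gives (5.3).

The function $\Phi(x_k,\cdot)$ is 1-strongly convex, and its gradient at $u$ is $-\sigma(h_k,-a_k)$. Thus $E_k\le\frac{\sigma^2}2(h_k^2+a_k^2)<\sigma^2a_k^2$. For $k\ge2$, we have $r_k\ge a_k/2$, so $E_{k+1}<4\sigma^2q^2r_k^2\le\tau^+r_k^2$. This is (5.4).

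For $k\geq2$, the second coordinate of $x_k+\alpha_kd_k/\rho$ is $a_k((1-q)/\rho-1)$, which is at least $\xi:=ba_k/2$. Since $f(z)\ge z^{(1)}+\xi z^{(2)}$, we have $F(x)\ge x^{(1)}+\xi x^{(2)}-\frac12(1+\xi^2)$ for all $x$. By (5.2),

$$F(x_k+\alpha_kd_k/\rho)\ge\frac12-\frac{h_k}\rho+\frac{\xi^2}2>\frac12+\frac{b^2a_k^2}{16}.$$

Again by (5.2), $F_j\le\frac12+\sigma a_j^2$ for all $j$. So the right side of (5.5) is at most

$$\frac12+\sigma(1+\eta_{\max}q^{-2M})a_k^2\le\frac12+\frac{b^2a_k^2}{16}.$$

This proves (5.5).

*A true run.* Identify $\mathbb R^2$ with $\mathbb C$, so that $u=1$. By (3.2), a direction has the form $d_k=v_k(-1+\mathrm i\,t_k')$ with $t_k'$ real. Starting from $v_0=1$, apply Lemma 3.1(i) once and then Lemma 3.1(ii) repeatedly. We obtain vectors that obey (3.1), with $t_k'\ne0$ for $k\ge1$, such that $|t_k'-t_k|$ and $|v_{k+1}/v_k-1|$ are below any prescribed positive numbers.

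If these numbers decrease fast enough, then $v_k$ has a nonzero limit. The map (3.1) commutes with multiplication by a nonzero complex number, so we may divide all $v_k$ and $d_k$ by this limit. Then define $x_k=u-\sum_{j\ge k}\alpha_jd_j$. In this way, we can place every triple $(x_k,v_k,d_k)$ in any prescribed neighborhood of its model value.

Each of (5.3)–(5.5) is a strict inequality between continuous functions of the triples with indices in $[k-M,k+1]$. Each triple therefore occurs in finitely many inequalities, and the neighborhoods can be chosen to preserve all of them.

Give exact answers at the trial steps larger than $\alpha_k$. There are none for $k=0,1$, and for $k\ge2$ they are rejected by (5.5) and (5.1). By (5.3), $\alpha_k$ is accepted. We have a run with $x_k\to u$, and (5.4) gives (3.5). □

**Corollary 5.2.** *Let $\eta_k\equiv\eta\in(0,1)$, $M\ge1$ and $\kappa\ge\kappa_0(\rho,M)$. Let $\tau^*$ be the supremum of the numbers $\tau$ such that, in every dimension and for every $\sigma$-strongly convex function, all infinite runs satisfying (3.5) with $\tau_k\le\tau$ eventually converge to $x^*$. Then*

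$$\tau^-\le\tau^*\le\frac{2^{17}}{(1-\rho)^2}\,\tau^-.$$

*Thus $\tau^*$ has order $\eta^{1/M}\kappa^{-2-1/M}$, with constants that depend only on $\rho$.*

**Proof.** Theorems 4.6 and 5.1 give $\tau^-\le\tau^*\le\tau^+$, and $\tau^+/\tau^-=2^{11}\big(64/(1-\rho)^2\big)^{1/M}$. □

### 5.2 The monotone line search

We now allow an arbitrary tolerance rule. We construct $f$ during the run, following the resisting oracle idea of Nemirovsky and Yudin [11].

A finite part of a run is *consistent* with a function if its recorded values are correct and its answers are admissible for that function. Let $Z$ be the set of points $x-v$ over all answers $v$ given so far, including those at rejected points $x$. Increasing a function cannot decrease its regularization. Therefore:

**(C)** If a finite part of a run is consistent with $f$, and if $f'\ge f$ with equality on $Z$, then it is consistent with $f'$, and no error increases.

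**Theorem 5.3.** *Let $R_k=F_k$ for all $k$. Fix $x_0\in\mathbb R^2$ and any tolerance rule.*

*(i) There are a strongly convex $f:\mathbb R^2\to\mathbb R$ and an infinite run with $x_k\to\bar x$, such that $\|g(x_0)\|=1$, $\|g(\bar x)\|\ge\frac12$, and $\|v_k\|\ge\frac12$ for all $k$.*

*(ii) For every prescribed $\sigma\in(0,b^2)$, there are a $\sigma$-strongly convex $f:\mathbb R^2\to\mathbb R$ and an infinite run that converges to a nonoptimal point.*

**Proof.** We maintain the following situation at the start of the $k$th line search. The run is consistent with a finite $\sigma_k$-strongly convex function $f_k$, where $\sigma<\sigma_k<b^2$. We have selected a trial step $\alpha_k$ and a vector $\bar v_k$ such that, with $x_{k+1}=x_k+\alpha_kd_k$ and $z_k=x_{k+1}-\bar v_k$:

* (I1) $\bar v_k\in\partial f_k(z_k)$ and $z_k\notin Z$;
* (I2) $\bar v_k,d_k$ are independent and $d_k^\top(\bar v_k-v_k)=0$;
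* (I3) either $\alpha_k=s$, or $F[f_k](x_k+\alpha_kd_k/\rho)>F_k$.

*Start for (ii).* Take $\sigma_0\in(\sigma,b^2)$, $v_0=(\gamma,0)$, $\bar v_0=(\gamma,\gamma)$, $\alpha_0=s$ and

$$f_0(z)=\bar v_0^\top(z-z_0)+\tfrac{\sigma_0}2\|z-z_0\|^2.$$

The error of $v_0$ is $O(\gamma^2)$, so it is admissible for small $\gamma>0$. Conditions (I1)–(I3) hold at the index $k_0=0$.

*Start for (i).* Give the answer $v_0=u$ with value $\frac12$. The rule now fixes the tolerance at $x_1=x_0-su$. Put $y=\zeta(-1,1)$, $v_1=\bar v_1=u+y$, $\alpha_1=s$ and $p_j=x_j-v_j$. Then $z_1=p_1+sd_1$.

By Lemma 3.1(i), condition (I2) holds for small $\zeta>0$, and

$$y^\top(p_1-p_0)=s\zeta-2\zeta^2>0,\qquad y^\top d_1>0.$$

Define $\ell_0(z)=u^\top(z-p_0)$ and $\ell_1(z)=\ell_0(z)+y^\top\big(z-\frac12(p_0+p_1)\big)$. Then $\ell_0>\ell_1$ at $p_0$, and $\ell_1>\ell_0$ at $p_1$ and $z_1$. For small $\sigma_1>0$, the same pieces are active at these points in

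$$f_1(z)=\max\Big\{\ell_0(z)+\tfrac{\sigma_1}2\|z-p_0\|^2,\ \ell_1(z)+\tfrac{\sigma_1}2\|z-z_1\|^2\Big\}.$$

Thus $v_0$ is exact with value $\frac12$, and (I1) holds. Since $f_1\ge\ell_1$, the error of $v_1$ is at most $\frac{\sigma_1}2s^2\|d_1\|^2$. Moreover, $F_1\to\frac12-s$ as $\zeta,\sigma_1\to0$.

Choose $\zeta$ and then $\sigma_1<b^2$ so small that $v_1$ is admissible, the step is accepted and $\|v_1\|\ge\frac34$. The required situation holds at $k_0=1$, with $\sigma=\sigma_1/2$.

*Induction step.* At each trial step larger than $\alpha_k$, give an answer that is admissible for $f_k$ and does not put $z_k$ into $Z$. This is possible because the admissible answers contain a ball. These steps are rejected by (I3) and (5.1). The rule then fixes a tolerance $\varepsilon$ at $x_{k+1}$.

By (I1), the gradient of $F[f_k]$ at $x_{k+1}$ is $\bar v_k$. Convexity, (I2) and (3.2) give

$$f_k(z_k)+\tfrac12\|\bar v_k\|^2=F[f_k](x_{k+1})\le F_k+\alpha_k\bar v_k^\top d_k=F_k-\alpha_k\|v_k\|^2.\tag{5.6}$$

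Choose $\sigma_{k+1}\in(\sigma,\sigma_k)$ and then $c$ with

$$0<c<\min\Big\{(1-\delta)\alpha_k\|v_k\|^2,\ \tfrac12(\sigma_k-\sigma_{k+1})\operatorname{dist}(z_k,Z)^2\Big\}.$$

By Lemma 3.1(iii), there is a sequence $v\to\bar v_k$ along which $d=D(v_k,d_k,v)$ satisfies $\|d\|\to\infty$. Far along this sequence, let $\alpha$ be the smallest trial step with

$$\tfrac12(b^2-\sigma_{k+1})\,\alpha\|d\|^2>\|v\|^2/\rho.\tag{5.7}$$

By minimality, $\alpha=O(\|d\|^{-2})$. Hence $w:=\alpha d\to0$ and $z':=x_{k+1}+w-v\to z_k$. Define

$$Q(z)=f_k(z_k)+c+v^\top(z-z')+\tfrac{\sigma_{k+1}}2\|z-z'\|^2+b\max\{w^\top(z-z'),0\}.$$

Along the sequence, $Q$ converges locally uniformly to

$$f_k(z_k)+c+\bar v_k^\top(z-z_k)+\tfrac{\sigma_{k+1}}2\|z-z_k\|^2.$$

This limit exceeds $f_k$ near $z_k$. By strong convexity and the choice of $c$, it is smaller than $f_k$ on $Z$. So eventually $Q<f_k$ on $Z$, while $Q>f_k$ near both $z'$ and $z'-w=x_{k+1}-v$.

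Put $f_{k+1}=\max\{f_k,Q\}$ and give the answer $v_{k+1}=v$. By (C), the earlier answers remain consistent. With $B=f_k(z_k)+c+\frac12\|v\|^2$, the new value is

$$F_{k+1}=B+\alpha\|v\|^2+\tfrac{\sigma_{k+1}}2\|w\|^2.$$

By (5.6) and the choice of $c$, the step $\alpha_k$ is eventually accepted. Since $f_{k+1}(z)\ge f_k(z_k)+c+v^\top(z-z')$, the error is at most $\frac12\sigma_{k+1}\|w\|^2$, which is eventually below $\varepsilon$.

Set $\alpha_{k+1}=\alpha$ and $\bar v_{k+1}=v$, so that $z_{k+1}=z'$. Then (I1) holds, because $v\in\partial Q(z')$, $z'\to z_k$ and $w\ne0$. Condition (I2) follows from (3.2) and $\|d\|>\|v\|$.

For (I3), note that $v+bw\in\partial f_{k+1}(z')$ and $z'+v+bw=x_{k+1}+w/\rho$. Hence

$$F[f_{k+1}](x_{k+1}+w/\rho)=B-b\alpha\|v\|^2+\tfrac{b^2}2\|w\|^2.$$

This exceeds $F_{k+1}$ by (5.7). We fix $v$ so far along the sequence that all these statements hold and also

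$$\|w\|\le2^{-k},\qquad\|v-\bar v_k\|\le2^{-k-3}\|\bar v_{k_0}\|.\tag{5.8}$$

*The limit.* Let $f=\sup_kf_k$. By (5.8), the vectors $v,w,z'$ that define the pieces $Q$ are bounded. Every piece is at most $f_{k_0}$ at $x_0-v_0$. So $f$ is finite everywhere, and it is $\sigma$-strongly convex.

By (C), the whole run is consistent with $f$, and $E_k\to0$. By (5.8), $x_k\to\bar x$, $v_k\to\bar v$, and $\|v_k\|\ge\frac34\|\bar v_{k_0}\|$ for $k>k_0$. By (2.2), $g(\bar x)=\bar v\ne0$. In case (i), these norms are at least $\frac9{16}$, and $v_0=u$ remains exact. □

Theorem 5.3 does not contradict [1]. Under (1.2), with decreasing tolerances, alternative (b) of Lemma 4.4 is eventually impossible, so the step sizes are bounded below. This cannot happen in the runs above. Hence no tolerance rule can enforce these hypotheses of [1] for the monotone search on all strongly convex functions.

The constant $b^2$ in part (ii) cannot be increased.

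**Proposition 5.4.** *Let $R_k=F_k$, let $f:\mathbb R^n\to\mathbb R$ be $\sigma$-strongly convex with $\sigma>b^2$, and let (3.5) hold with $\tau_k\to0$. Then every infinite run converges to $x^*$.*

**Proof.** Let $k$ be large with $\alpha_k<s$. Put $\bar g=g(x_{k+1})$ and $\bar y=\bar g-v_k$. The trial point $x_{k+1}+bw_k$ was rejected, so (2.3) and (3.5) give

$$F_k<F(x_{k+1})+b\,\bar g^\top w_k+\tfrac{b^2}2r_k^2+\delta(1+b)\alpha_k\|v_k\|^2+o(r_k^2).$$

The strong convexity of $f$, applied at $x_{k+1}-\bar g$ with subgradient $\bar g$, gives

$$F_k\ge F(x_{k+1})-\bar g^\top w_k+\tfrac12\|\bar y\|^2+\tfrac\sigma2\|w_k-\bar y\|^2.$$

Since $\bar g^\top w_k+\delta\alpha_k\|v_k\|^2\le\bar y^\top w_k$, these inequalities imply

$$(1+b+\sigma)\,\bar y^\top w_k\ge\tfrac12\|\bar y\|^2+\tfrac12\big(\sigma-b^2-o(1)\big)r_k^2.$$

As $y_k=\bar y+o(r_k)$, we obtain $w_k^\top y_k\ge c\,(r_k^2+\|y_k\|^2)$ with a constant $c>0$. So $\|d_{k+1}\|/\|v_{k+1}\|$ is bounded for these $k$. By Lemma 4.2, $\max\{\alpha_k,\alpha_{k+1}\}$ is bounded away from zero for all large $k$.

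The test (3.4) gives $\sum_k\alpha_k\|v_k\|^2<\infty$, so $\liminf\|v_k\|=0$. The iterates are bounded, so $E_k\to0$. By (2.4), the decreasing sequence $F_k$ tends to $f^*$, and (2.1) completes the proof. □

### 5.3 The maximum rule

Finally, we show that the hypothesis $\eta_{\max}<1$ cannot be removed from Theorem 4.6.

**Theorem 5.5.** *Let $\eta_k\equiv1$, $M\ge2$ and $s>1$. For every tolerance rule, there are a strongly convex $f\in C^2(\mathbb R^2)$ and an infinite run, with $\alpha_k=s$ for all $k$, that has a nonoptimal accumulation point.*

**Proof.** Put $\sigma_*=1/(s-1)$ and $\pi_c(x)=x-(x-c)/s$. We say that a convex function has *center $c$ at $x$* if its gradient equals $\sigma_*(z-c)$ for all $z$ near $\pi_c(x)$. In that case $g(x)=(x-c)/s$.

Fix $\gamma\in(2\delta,1)$. We maintain the following situation at $k=3j$. The run is consistent with a strongly convex function $f_j\in C^2$, and the answer $v_k\ne0$ is exact. With $c=x_k+sd_k$, there is a point $\hat x=c+s\hat v$ such that:

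* (J1) $f_j$ has center $c$ at $c$ and at $\hat x$, and neither $c$ nor $\pi_c(\hat x)$ belongs to $Z$;
* (J2) $d_k^\top\hat v\ne0$;
* (J3) $f_j(c)+\delta s\max\{\|v_k\|^2,\|\hat v\|^2\}<\gamma<F[f_j](\hat x)<F_k$.

For $j=0$, take $f_0(z)=\frac{\sigma_*}2\|z\|^2$, a point $x_0$ with $\|x_0\|^2=2s$, and $v_0=x_0/s$. Then $c=0$ and $F_0=1$. The point $\hat x=(1-\zeta)x_0$ satisfies the conditions for small $\zeta>0$.

*Preparation.* Let $\tilde x=c+(1-\zeta)s\hat v$. For small $\zeta>0$, the function $f_j$ has center $c$ at $\tilde x$, we have $\pi_c(\tilde x)\notin Z$, and

$$\gamma<F[f_j](\tilde x)<F[f_j](\hat x).$$

Choose disjoint closed balls $B_1,B_2,B_3$ of radius $\varrho$ around $c$, $\pi_c(\hat x)$ and $\pi_c(\tilde x)$, all missing $Z$. For each ball $B$, with midpoint $z_B$, fix a smooth $\phi_B\ge0$ that is supported in $B$ and equals 1 on the concentric ball of half the radius. To *tilt by $\xi$ on $B$* means to add the function

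$$\phi_B(z)\big(\varrho\|\xi\|+\xi^\top(z-z_B)\big).$$

This function is nonnegative, vanishes on $Z$, and has $C^2$ norm $O(\|\xi\|)$. On the smaller ball, it adds $\xi$ to the gradient.

*Three iterations.* Let $a$ be a unit vector orthogonal to $\hat v$, and let $h>0$ be small. At $x_{k+1}=c$, give the answer $v_{k+1}=ha$. The HS coefficient is

$$\frac{h^2-h\,a^\top v_k}{h\,a^\top d_k+\|v_k\|^2},$$

which is nonzero and $O(h)$. So $d_{k+1}=O(h)$, and by (J2) the vectors $v_{k+1},d_{k+1}$ are independent. Put

$$x_{k+2}=c+sd_{k+1},\qquad c'=x_{k+2}-sv_{k+1}=c+O(h).$$

By Lemma 3.1(ii), there are vectors $v_{k+2}$ arbitrarily close to $v_{k+1}$ for which $d_{k+2}$ is arbitrarily close to $\hat v-v_{k+1}$. We consider only choices for which both distances are below $h/2$. All estimates that follow are uniform over these choices. In particular, $x_{k+3}:=x_{k+2}+sd_{k+2}=\hat x+O(h)$.

The map $D$ is smooth near $(0,\hat v,\hat v)$, and

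$$D(0,\hat v,v)=-2v+\frac{\|v\|^2}{\hat v^\top v}\hat v.$$

At $v=\hat v$, this has the value $-\hat v$ and the invertible derivative $-2I+\hat v\hat v^\top/\|\hat v\|^2$. By the implicit function theorem, there is $v_{k+3}=\hat v+O(h)$ such that

$$d_{k+3}=D(v_{k+2},d_{k+2},v_{k+3})=(c'-x_{k+3})/s.$$

Put $p=x_{k+3}-v_{k+3}=\pi_c(\hat x)+O(h)$. Obtain $f_{j+1}$ by tilting $f_j$ by $\sigma_*(c-c')$ on $B_1$ and $B_3$, and by $v_{k+3}-\nabla f_j(p)$ on $B_2$. These vectors are $O(h)$. We can therefore require

$$\|f_{j+1}-f_j\|_{C^2}\le2^{-j-2}\sigma_*,\tag{5.9}$$

which keeps all Hessians at least $\frac{\sigma_*}2I$. For small $h$, the function $f_{j+1}$ has center $c'$ at $x_{k+1}$, $x_{k+2}$, $c'$ and $\tilde x$. Moreover, $v_{k+3}$ is exact at $x_{k+3}$.

*Admissibility.* The tolerance at $x_{k+1}$ is fixed before $h$ is chosen. The error there is $O(h^2)$, so it is admissible for small $h$.

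The value $F_{k+1}$ depends only on $v_{k+1}$ and the tilt on $B_1$, and both are determined by $h$. Thus the tolerance at $x_{k+2}$ is fixed before $v_{k+2}$ is chosen. The exact gradient at $x_{k+2}$ is $(x_{k+2}-c')/s=v_{k+1}$, so the error there is

$$\tfrac12(1+\sigma_*)\|v_{k+2}-v_{k+1}\|^2.$$

We choose $v_{k+2}$ so close to $v_{k+1}$ that it is admissible and differs from $sv_{k+1}$. The earlier answers remain consistent by (C).

*Acceptance.* As $h\to0$, we have

$$F_{k+1},F_{k+2}\to f_j(c),\qquad F_{k+3}\to F[f_j](\hat x),\qquad v_{k+1},v_{k+2}\to0.$$

Since $\eta_k\equiv1$ and $M\ge2$, the numbers $R_k,R_{k+1},R_{k+2}$ are all at least $F_k$. By (J3), for small $h$ the three steps are accepted at the first trial, and $F_{k+1}<\gamma$.

*The next stage.* We use $c'$ and $\tilde x$ in place of $c$ and $\hat x$. The new points of $Z$ are $c-v_{k+1}$, $x_{k+2}-v_{k+2}$ and $p\in B_2$. The first two lie in $B_1$ and differ from $c'$, because $sd_{k+1}-(s-1)v_{k+1}\ne0$ and $v_{k+2}\ne sv_{k+1}$. Also, $\pi_{c'}(\tilde x)\in B_3$. So (J1) holds.

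As $h\to0$, we have $d_{k+3}\to-\hat v$, $v_{k+3}\to\hat v$, $(\tilde x-c')/s\to(1-\zeta)\hat v$ and $f_{j+1}\to f_j$ uniformly. Hence (J2) and (J3) hold for small $h$.

*The limit.* By (5.9), $f_j$ converges to a strongly convex $f\in C^2$. By (C), the whole run is consistent with $f$, and the answers $v_{3j}$ remain exact. Thus

$$f^*\le F_1<\gamma<F(x_{3j})\le1\qquad\text{for all }j.$$

The sequence $x_{3j}$ is bounded, and none of its accumulation points is optimal. □

**Remark 5.6.** In this construction, the points $x_{3j+1}$ have small approximate gradients, so a positive stopping threshold may end the run. In Theorem 5.3(i), no stopping threshold below $\frac12$ is ever met.

## 6 Conclusions and future works

For strongly convex problems, the HS algorithm of [1] converges R-linearly under a computable tolerance rule, provided that its line search has memory and its weights stay away from 0 and 1. For fixed $M$ and large $\kappa$, the permitted error coefficient has the sharp order $\eta^{1/M}\kappa^{-2-1/M}$. Longer memory therefore permits less accurate proximal points. No tolerance rule gives the same guarantee for the monotone search, or for the maximum rule with $M\ge2$ and $s>\lambda$.

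The lower bounds concern the worst admissible answers, and each subproblem is solved once. They do not cover algorithms that truncate the HS parameter or solve a subproblem again after seeing the new direction. We have not settled the monotone case $\lambda\sigma=(1/\rho-1)^2$, and we have not treated the maximum rule with $M=1$ or $s\le\lambda$.
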